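\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{mydef}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\begin{document}
\title{The Optimal Inter-event Time for Robust Stabilization of\\ Linear Systems with Small Time-varying Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how rarely an exponentially unstable, controllable linear system with small time-varying uncertainty must communicate in order to be stabilized. The state is measured exactly, events may come from any causal deterministic rule, and each event delivers an open-loop input profile to the actuator. Let the system have $n$ states and $m$ independent inputs. For unmatched uncertainty of norm at most $\rho$, no delay and $n-m\ge2$, the largest average inter-event time that can be guaranteed is $h_e^{-1}\ln(1/\rho)+O(\ln\ln(1/\rho))$ as $\rho\to0$. The constant $h_e$ is the value of an explicit linear program built from the spectral and controllability subspaces. The optimal constant for self-triggered and periodic control is also found. In this limit event-triggering always saves transmissions, but never more than half of them. If $n-m=1$ and $\rho$ is small, or if the uncertainty is matched, the average inter-event time can be made arbitrarily large. Any fixed transmission delay removes these distinctions to leading order and makes periodic sampling asymptotically optimal.
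\end{abstract}

\section{Introduction}
Event-triggered control aims to close a feedback loop with as few transmissions as possible \cite{astrom}. Static \cite{tabuada} and dynamic \cite{girard} triggering rules guarantee stability together with a positive inter-event time. Tripathy, Kar and Paul \cite{tkp} carried both rules over to linear systems with matched and unmatched uncertainty, and their simulations report large savings. Model-based schemes lengthen the interval further by letting the actuator generate a time-varying input between updates \cite{montestruque,garcia}. Semidefinite programs give sampling frequencies that suffice for a prescribed model error \cite{romer}, and finite abstractions compute the average inter-event time of a prescribed loop \cite{gleizer}. These works evaluate particular designs. They do not say how much communication the uncertainty forces on \emph{every} design, or how much of the reported saving is due to event-triggering itself.

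Fundamental limits are known for neighbouring problems. Data-rate theorems count bits \cite{nair}, including the information carried by event times \cite{khojasteh}. Xue and Guo \cite{xue} bound the period of a periodically sampled first-order system with Lipschitz uncertainty. The closest comparison with periodic control is due to Antunes and Hespanha \cite{antunes}. In discrete time and under technical assumptions, they show that event-triggering cannot improve both the $\ell_2$ gain and the worst-case transmission rate of optimal periodic control. We know of no earlier formula for the least number of events needed to stabilize an uncertain multivariable system.

This paper gives such a formula for the two uncertainty classes of \cite{tkp}, with arbitrary time variation and, in the unmatched case, a small bound. The nominal system is any controllable pair with an eigenvalue in the open right half-plane. The sensor watches the state continuously, and between events the actuator plays the profile that it last received. The asymptotically optimal controller is unlike the usual ones. It lets the error grow, then sweeps blindly through the set of possible states, and the sensor transmits when the state passes close to the input subspace. A matching impossibility result is proved with a random uncertainty that evades any such sweep. Sweeping for a slow evader is an idea from search theory (see e.g.\ \cite{francos}), and fast motion along controllability subspaces is classical in high-gain control \cite{willems}. Here the speed of the evader depends on the state, and the cost of sweeping depends on the direction.

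\subsubsection*{Summary of contribution}
Write $L=\ln(1/\rho)$, where $\rho\to0$ bounds the uncertainty. The first three items assume no delay.
\begin{itemize}
\item Matched uncertainty of any fixed size allows an arbitrarily large average inter-event time, even with a constant gain and a zero-order hold (Theorem \ref{th:matched}).
\item For unmatched uncertainty and $n-m\ge2$, the optimal average inter-event time is $L/h_e+O(\ln L)$, with $h_e$ given by (\ref{eq:lp}). For $n-m=1$ and small $\rho$ it is infinite (Theorem \ref{th:main}, the main result).
\item For unmatched uncertainty and $n>m$, the self-triggered optimum is $L/h_s+O(\ln L)$, with $h_s$ given by (\ref{eq:hs}). If $n-m\ge2$, then $1<h_s/h_e\le2$ (Theorem \ref{th:self}).
\item With a fixed positive delay, the optimum for both classes is $L/\lambda+O(\ln L)$, where $\lambda$ is the largest real part of an eigenvalue. Periodic sampling attains it (Theorem \ref{th:delay}).
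\end{itemize}

\subsubsection*{Organization of paper}
Section \ref{se:pre} defines the uncertainty classes, the controllers and the constants. Section \ref{se:event} treats event-triggered control, and Section \ref{se:self} treats self-triggered control and delay. Examples are worked out in Section \ref{se:ex}, and Section \ref{se:con} concludes. Three auxiliary lemmas are proved in the Appendix.

\subsubsection*{Notation}
We write $a^+=\max(a,0)$. The symbol $\|\cdot\|$ denotes the maximum norm in the basis fixed in Section \ref{se:pre}, and also the induced matrix norm. Positive constants $C,c$ may change from line to line. They depend only on the nominal system, and in Theorems \ref{th:matched} and \ref{th:delay} on the matched bound and the delay. The relation $X\lesssim Y$ means that $X\le L^CY$ for all sufficiently small $\rho$. Throughout,
\[
Z=\lceil L^2\rceil,\qquad \sigma=C_*\ln L .
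\]
In each proof the large constant $C_*$ is chosen after all other constants, and $\rho$ is then taken sufficiently small.

\section{Preliminaries \& problem statement}\label{se:pre}
\subsection{Preliminaries}
\subsubsection{System uncertainty}
Consider
\begin{equation}\label{eq:plant}
\dot x=(A+\Delta(t))x+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m .
\end{equation}
It is assumed throughout that $(A,B)$ is controllable, that $B$ has rank $m$, and that the largest real part $\lambda$ of an eigenvalue of $A$ is positive. Put $d=n-m$ and let $\cB$ be the range of $B$.

The \emph{unmatched} class $\cU_\rho$ consists of all measurable $\Delta$ with $\|\Delta(t)\|\le\rho$. The \emph{matched} class $\cM_\rho$ consists of those $\Delta\in\cU_\rho$ whose range lies in $\cB$ at all times. Changing the norm changes $\rho$ by bounded factors and $L$ by $O(1)$, so the theorems hold for every norm. In particular they cover bounds $\Delta^T\Delta\le\rho^2H_0$ with $H_0>0$, as used in \cite{tkp}.

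The trajectories generated by $\cU_\rho$ are exactly the solutions of
\begin{equation}\label{eq:w}
\dot x=Ax+Bu+w,\qquad \|w\|\le\rho\|x\| .
\end{equation}
Indeed, given $w$, take the first index $i$ with $|x_i|=\|x\|$ and let $w/x_i$ be the $i$th column of $\Delta$, the other columns being zero ($\Delta=0$ if $x=0$). This $\Delta$ is matched if $w$ takes values in $\cB$.

\subsubsection{Growth rates and depths}
Let $\cF_\mu$ be the real spectral subspace of $A$ for the eigenvalues with real part at least $\mu$. Let $\cB_j=\cB+A\cB+\dots+A^j\cB$. Any two chains of subspaces have a common adapted basis. Hence there is a basis $v_1,\dots,v_n$ such that every $\cF_\mu$ and every $\cB_j$ is spanned by some of its vectors. Define the \emph{growth rate} and the \emph{depth} of $v_i$ by
\[
\lambda_i=\max\{\mu: v_i\in\cF_\mu\},\qquad \nu_i=\min\{j\ge0: v_i\in\cB_j\}.
\]
The list of pairs $(\lambda_i,\nu_i)$ does not depend on the basis, because exactly $\dim(\cF_\mu\cap\cB_j)$ of them satisfy $\lambda_i\ge\mu$ and $\nu_i\le j$.

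Order the basis so that $\nu_1\ge\dots\ge\nu_n$, put $q=\nu_1\le d$, and use its coordinates from now on. Then $\nu_i\ge1$ exactly for $i\le d$. The vector
\[
y=(x_1,\dots,x_d)
\]
is the state modulo $\cB$, and $u$ does not enter its equation. Since $A\cF_\mu\subset\cF_\mu$ and $A\cB_j\subset\cB_{j+1}$,
\begin{equation}\label{eq:pattern}
A_{ik}\ne0\ \Longrightarrow\ \lambda_i\ge\lambda_k\ \text{ and }\ \nu_i\le\nu_k+1 .
\end{equation}
For $t\ge0$ and $z\in\mathbb R^n$ we also have
\begin{equation}\label{eq:exp}
|(e^{At}z)_i|\le C(1+t)^ne^{\lambda_it}\|z\|,\qquad \|e^{-At}v_i\|\le C(1+t)^ne^{-\lambda_it}.
\end{equation}
The first bound follows by factoring out the eigenvalues with real part greater than $\lambda_i$. The second follows by restricting $A$ to $\cF_{\lambda_i}$.

\subsection{Problem description and statement}
\begin{mydef}\label{de:ctrl}
A \emph{controller} generates finitely or infinitely many event times $0=t_0<t_1<\dots$, and at each $t_k$ a locally bounded measurable input profile $u_k$ on $[t_k,\infty)$. The events in $[0,t]$ and their profiles are determined by $x|_{[0,t]}$. The applied input is $u=u_k$ on $[t_k,t_{k+1})$. The controller is \emph{self-triggered} if $t_{k+1}$ is already determined by $x|_{[0,t_k]}$. With \emph{delay} $D>0$, the applied input is instead $u=0$ on $[0,D)$ and $u=u_k$ on $[t_k+D,t_{k+1}+D)$.
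\end{mydef}

This includes zero-order holds, model-based holds, static and dynamic triggering rules, and adaptive schemes. Anything that the actuator can infer from the absence of an event can be built into $u_k$.

Let $N(t)$ be the number of events in $[0,t]$. A controller \emph{stabilizes} a class if, for every $x(0)$ and every $\Delta$ in the class, $N(t)$ is finite for all $t$ and $x(t)\to0$. It does so \emph{exponentially} if in addition $\|x(t)\|\le C'e^{-c't}\|x(0)\|$, where $C',c'>0$ may depend on the controller and the class. Its guaranteed average inter-event time is
\[
\tau_{avg}=\inf_{x(0),\,\Delta}\ \liminf_{t\to\infty}\frac{t}{N(t)} .
\]
For a given class, let $T_e$, $T_s$ and $T_D$ be the suprema of $\tau_{avg}$ over all stabilizing controllers, over the self-triggered ones, and over those with delay $D$, respectively. An empty supremum is zero.

\textbf{Problem statement:} Determine $T_e$, $T_s$ and $T_D$ for $\cM_\rho$ and $\cU_\rho$ as $\rho\to0$.

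The answer involves two constants. For $d\ge2$, let $h_e$ be the least $h\ge0$ for which some $b\ge0$ satisfies
\begin{equation}\label{eq:lp}
\lambda-h\le h+b,\qquad j\sum_{i:\,\nu_i\ge j}\max(\lambda_i-h,\,b)\le h+b\quad(j=1,\dots,q).
\end{equation}
This is a linear program in two variables, and every $h\ge h_e$ is feasible. The case $j=1$ gives $b\le h$, so $h_e\ge\lambda/3>0$. For $d\ge1$, let
\begin{equation}\label{eq:hs}
h_s=\max(\lambda_1,\dots,\lambda_d,\lambda/2).
\end{equation}

All impossibility results are reduced to a single inter-event interval by the next lemma. Define \emph{restart times} by $s_0=0$, with $s_{l+1}$ the earlier of $s_l+Z-2$ and the first event after $s_l$.

\begin{lem}\label{le:restart}
Fix a controller, with or without delay, that stabilizes $\cU_\rho$ or $\cM_\rho$. Let $V(s)\ge0$ be determined by $x|_{[0,s]}$ and bounded along each closed-loop trajectory, with $V(0)>0$ for some initial state. Let $\kappa>0$ and $0<\tau'=O(L)$. Suppose that whenever $V(s_l)>0$, the uncertainty on $[0,s_l]$ can be continued within its class so that
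\[
V(s_{l+1})\ge e^{\kappa(s_{l+1}-s_l-\tau')}V(s_l).
\]
Then $\tau_{avg}\le\tau'+O(1)$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Optimal event-triggered robust control}\label{se:event}
The first theorem shows that matched uncertainty alone imposes no limit on the average inter-event time. It combines standard high-gain scaling with bursts of samples, as in intermittent feedback \cite{intermittent}.

\begin{thrm}\label{th:matched}
Fix $\rho_m\ge0$. For every sufficiently small $\rho>0$ there are a gain $K$ and a periodically repeated pattern of sampling times such that $u=Kx(t_k)$ exponentially stabilizes $\cM_{\rho_m}+\cU_\rho$ with $\tau_{avg}\ge cL$. In particular, $T_e(\cM_{\rho_m})=T_s(\cM_{\rho_m})=\infty$.
\end{thrm}
\begin{proof}
In this proof only, use Brunovsk\'y coordinates \cite{sontag}. Then $A=A_0+BF$, where $(A_0,B)$ consists of $m$ chains of integrators. Put $\epsilon=\rho^{1/n}$. If $x_i$ is separated from the input by $j+1$ integrations, put $z_i=\epsilon^{-j}x_i$. Thus $\|x\|\le\|z\|\le\epsilon^{1-n}\|x\|$. In the time variable $s=t/\epsilon$,
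\[
\frac{dz}{ds}=A_0z+B(\epsilon u)+\tilde w,\qquad \|\tilde w\|\le C(\epsilon+\rho\epsilon^{2-n})\|z\|\le C\epsilon\|z\| .
\]
Here we used that $BFx$ and the matched uncertainty enter only the unscaled coordinates.

Since $A_0$ is nilpotent, $(A_0,B)$ remains controllable when sampled with period one. Choose $K$ so that $\epsilon u$ is a deadbeat feedback of $z$ for this sampled pair. By Gronwall's inequality, $n$ consecutive sampling intervals of length $\epsilon$ multiply $\|z\|$ by at most $C\epsilon$.

One interval of length $T$ multiplies $\|z\|$ by at most $C\epsilon^{-n}e^{CT}$. This follows from (\ref{eq:plant}) and $\|u\|\le C\|z(t_k)\|/\epsilon$. Let the pattern consist of $n(n+1)$ short intervals followed by one long interval. It multiplies $\|z\|$ by at most $C\epsilon e^{CT}$, which is below $1/2$ for $T=cL$ with $c$ small. This proves the first claim, and letting $\rho\to0$ gives the second.
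\end{proof}

The main result concerns unmatched uncertainty.

\begin{thrm}\label{th:main}
(a) If $n-m\ge2$, then, as $\rho\to0$,
\[
T_e(\cU_\rho)=\frac{L}{h_e}+O(\ln L).
\]
There is an exponentially stabilizing controller for which every inter-event time is at least $L/h_e-O(\ln L)$.

(b) If $n-m=1$, there is $\rho_0>0$ such that $\cU_{\rho_0}$ can be exponentially stabilized with any prescribed minimum inter-event time.
\end{thrm}

The case $n=m$ falls under Theorem \ref{th:matched}. The next two subsections prove Theorem \ref{th:main}.

\subsection{Controller and triggering condition design}
A component of the state in $\cB$ can be removed almost instantly, so it should carry little weight. For $H\ge1$ define
\[
\|x\|_H=\max(\|y\|,\|x\|/H).
\]

\begin{lem}\label{le:reset}
Let $d\ge1$, $H\ge1$ and $\theta=\|x(0)\|_H$. There is a bounded \emph{reset input}, linear in $x(0)$ and zero after time $1$, such that for all $\Delta\in\cU_\rho$
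\begin{equation}\label{eq:reset}
|x_i(t)|\lesssim(\rho e^{\lambda_it}+\rho^2e^{\lambda t})\,\theta,\qquad 1\le t\le Z,\quad 1\le i\le n .
\end{equation}
Moreover, $\|x(t)\|\le Ce^{Ct}\theta$ for all $t\ge1$ and $\rho\le1$. The constants do not depend on $H$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

After a reset and a long wait, the state lies in a known box. The next lemma gives one open-loop input that brings every trajectory from that box close to $\cB$, at a time that depends on the trajectory.

\begin{lem}\label{le:sweep}
Let $d\ge1$ and $\delta=1/(4\|A\|+2)$. There is a constant $C_0\ge1$ with the following property. Let $R_1,\dots,R_n$ be positive integers with $R_i\ge R_k$ whenever $\lambda_i\ge\lambda_k$. Put
\[
M=\max\Big\{\max_iR_i,\ \max_{1\le j\le q}\Big(\prod_{i:\,\nu_i\ge j}R_i\Big)^j\Big\},
\]
and suppose that $C_0\rho M\le\min_iR_i$. Then there is a bounded input $u^*$ on $[0,\delta]$ such that, for every $\Delta\in\cU_\rho$ and every initial state with $|x_i(0)|\le R_i$ for all $i$,
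\[
\max_{[0,\delta]}\|x\|\le C_0M,\qquad \min_{[0,\delta]}\|y\|\le2 .
\]
\end{lem}
\begin{proof}
\emph{Step 1: nested staircases.} Put $\delta_0=\delta$ and $\delta_i=\delta_{i-1}/(16R_i)$ for $1\le i\le d$. A \emph{plateau of level $i$} is an interval $[p\delta_i,(p+\frac12)\delta_i]$ with $p\ge0$ an integer. Let $S_i$ be a smooth function that is constant on each plateau of level $i$, with successive values running periodically through
\[
0,1,\dots,2R_i,\ 2R_i-1,\dots,-2R_i,\ -2R_i+1,\dots,-1 .
\]
Join the plateaus by rescaled copies of one smooth monotone step. Then $|S_i|\le2R_i$ and $|S_i^{(p)}|\le C\delta_i^{-p}$ for $1\le p\le n$. The period of $S_i$ is $8R_i\delta_i=\delta_{i-1}/2$, so each plateau of level $i-1$ carries one full period.

\emph{Step 2: the input.} For $i\le d$, write $v_i=\sum_{l=0}^{\nu_i}A^lBu_{i,l}$ and put $g_{i,p}=\sum_{l=p}^{\nu_i}A^{l-p}Bu_{i,l}$. Thus $g_{i,0}=v_i$ and $g_{i,p}=Bu_{i,p}+Ag_{i,p+1}$, with $g_{i,\nu_i+1}=0$. Define
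\[
S=\sum_{i\le d}S_iv_i,\qquad P=\sum_{i\le d}\sum_{p=0}^{\nu_i}S_i^{(p)}g_{i,p},\qquad u^*=\sum_{i\le d}\sum_{p=0}^{\nu_i}S_i^{(p+1)}u_{i,p}.
\]
Then $\dot P=Bu^*+A(P-S)$ and $P(0)=0$. Hence $z=x-P$ satisfies
\[
\dot z=A(z+S)+w,\qquad z(0)=x(0).
\]
Since $\nu_k\ge\nu_i$ for $k\le i$, we have $\delta_i^{-\nu_i}\le C(R_1\cdots R_i)^{\nu_i}\le CM$. Choose $C_0$ so that $\|P\|\le(C_0-2)M$.

As long as $|z_k|\le2R_k$ for all $k$, we have $\|x\|\le C_0M$, and so $\|w\|\le\min_kR_k$. By (\ref{eq:pattern}),
\[
|\dot z_i|\le(4\|A\|+1)R_i<R_i/\delta .
\]
Therefore $|z_i|<2R_i$, and all these bounds hold, on the whole of $[0,\delta]$.

\emph{Step 3: one coordinate at a time.} Starting from $J_0=[0,\delta/2]$, we find plateaus $J_i\subset J_{i-1}$ of level $i$ on which $|S_i+z_i|\le2$. Evaluate $S_i+z_i$ at the left endpoints of the plateaus of level $i$ contained in $J_{i-1}$. It is positive where $S_i=2R_i$ and negative where $S_i=-2R_i$. In time $\delta_i$ the function $z_i$ moves by at most $1/16$, so consecutive values differ by less than $2$. One of them therefore has modulus at most $1$, and its plateau serves as $J_i$.

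On $J_d$ all the $S_i$ are constant. There $x=S+z$, and so $\|y\|\le2$.
\end{proof}

Given a waiting time $\tau\ge1$ and integers $R_i$ as in Lemma \ref{le:sweep}, put $H=C_0M$. The triggering rule is
\begin{equation}\label{eq:trig}
t_0=0,\qquad t_{k+1}=\inf\{t\ge t_k+\tau:\ \|x(t)\|_H\le\tfrac12\|x(t_k)\|_H\},
\end{equation}
and the controller is given in Algorithm \ref{alg}.

\begin{algorithm}[H]
\caption{Event-triggered control for unmatched uncertainty}\label{alg}
\begin{algorithmic}[1]
\STATE At $t_k$, transmit $x(t_k)$ and set $\theta=\|x(t_k)\|_H$.
\STATE Apply the reset input on $[t_k,t_k+1)$.
\STATE Apply $u=0$ on $[t_k+1,t_k+\tau)$.
\STATE From $t_k+\tau$ on, apply $u(t)=\frac{\theta}{4}u^*(t-t_k-\tau)$, with $u^*=0$ after time $\delta$.
\STATE When (\ref{eq:trig}) generates an event, return to line 1.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{th:main}: achievability]
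Suppose that the hypotheses of Lemma \ref{le:sweep} hold and that
\begin{equation}\label{eq:box}
|x_i(t_k+\tau)|\le R_i\theta/4\qquad(1\le i\le n).
\end{equation}
By homogeneity, there is a time in $[t_k+\tau,t_k+\tau+\delta]$ at which $\|y\|\le\theta/2$ and $\|x\|\le H\theta/4$. Hence $\tau\le t_{k+1}-t_k\le\tau+\delta$, and $\|x\|_H$ is at least halved from one event to the next. Between events the state is bounded by a fixed multiple of $\theta$. This gives exponential stability, so it remains to choose $\tau$ and the $R_i$.

For (a), let $(h,b)$ satisfy (\ref{eq:lp}) with $h=h_e$, and set
\[
\tau=(L-\sigma)/h,\qquad R_i=\big\lceil e^{\tau\max(\lambda_i-h,\,b)}\big\rceil .
\]
Then $\rho=e^{-\sigma-h\tau}$, and (\ref{eq:lp}) gives $M\le Ce^{(h+b)\tau}$. Consequently
\[
\rho M\le Ce^{-\sigma}e^{b\tau}\le Ce^{-\sigma}\min_iR_i,\qquad \rho e^{\lambda_i\tau}\le e^{-\sigma}R_i,\qquad \rho^2e^{\lambda\tau}\le e^{-2\sigma}e^{b\tau}\le e^{-\sigma}R_i .
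\]
For large $C_*$, Lemma \ref{le:sweep} applies and (\ref{eq:reset}) yields (\ref{eq:box}).

For (b), we have $d=q=1$. Take all $R_i$ equal to one integer $R$. Then $M=R$, and the hypothesis of Lemma \ref{le:sweep} reads $\rho\le\rho_0:=1/C_0$, whatever $R$ is. Given any $\tau\ge1$, the last bound in Lemma \ref{le:reset} yields (\ref{eq:box}) once $R\ge4Ce^{C\tau}$.
\end{proof}

\begin{remark}
The proof explains (\ref{eq:lp}). After waiting for a time $\tau\approx L/h$, coordinate $i$ is uncertain by about $e^{(\lambda_i-h)\tau}$. To visit a given number of cells of depth at least $j$ in unit time, the sweep drives the state to the $j$th power of that number. The uncertainty turns this excursion into a further error $e^{b\tau}$ in every coordinate, and the sweep must cover that error too.
\end{remark}

\subsection{Maximum average time between events}
Fix an initial state and an arbitrary input profile on $[0,Z]$. We construct an uncertainty that keeps $y$ large at \emph{all} times, so that no triggering rule can find a good moment to transmit. The constants below do not depend on the initial state or on the profile.

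Let $\hat x$ be the nominal trajectory ($\Delta=0$), and put
\[
G(t)=\int_0^te^{\lambda(t-s)}\|\hat x(s)\|\,ds,\qquad \hat\alpha=(\|\hat x\|-\sqrt\rho\,G)^+ .
\]
Both $G(t)$ and $e^{-\lambda t}G(t)$ are nondecreasing, so $\int_0^te^{\lambda(t-s)}G(s)\,ds\le ZG(t)$. Together with (\ref{eq:exp}), this gives for every $\epsilon>0$
\begin{equation}\label{eq:star}
\dot\eta=A\eta+w,\quad \eta(0)=0,\quad \|w\|\le\epsilon(\|\hat x\|+G)\quad\Longrightarrow\quad\|\eta\|\lesssim\epsilon G .
\end{equation}
Divide $(0,Z]$ into windows $W_k=(k,k+1]$, and write $k'=(k-1)^+$.

The uncertainty can act only in proportion to the state. The first lemma keeps the state large on average in every window.

\begin{lem}\label{le:coarse}
There is a $\cB$-valued $\bar w$ with $\|\bar w\|\le\rho\hat\alpha/2$ such that the solution of $\dot{\bar x}=A\bar x+Bu+\bar w$, $\bar x(0)=x(0)$, satisfies $\|\bar x-\hat x\|\le\sqrt\rho\,G/2$ and
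\begin{equation}\label{eq:ell}
\ell(t):=\int_{k'}^t\|\bar x(s)\|\,ds\ \gtrsim\ \rho G(t)\qquad(t\in W_k,\ 0\le k<Z).
\end{equation}
In particular $\|\bar x\|\ge\hat\alpha$, so $\bar x$ is generated by some $\Delta\in\cM_\rho$.
\end{lem}
\begin{proof}
Let $\psi\ne0$ be a complex row vector with $\psi A=(\lambda+\mathrm i\omega)\psi$. By controllability $\psi B\ne0$. After scaling $\psi$, there is a real $g\in\cB$ with $\|g\|=1$ and $\psi g=1$. Define real signals $w_1,w_2$ by
\[
w_1+\mathrm iw_2=\tfrac\rho4\,\hat\alpha(t)e^{\mathrm i\omega t}g,
\]
and let $\eta_1,\eta_2$ be their responses as in (\ref{eq:star}). Then
\[
|\psi(\eta_1+\mathrm i\eta_2)(t)|=\frac\rho4\int_0^te^{\lambda(t-s)}\hat\alpha(s)\,ds\ge\frac\rho4(1-Z\sqrt\rho)\,G(t).
\]
Hence $\|\eta_1\|+\|\eta_2\|\ge c\rho G$.

Take $\bar w=\xi_1w_1+\xi_2w_2$ with $(\xi_1,\xi_2)$ uniform on $[-1,1]^2$, so that $\bar x=\hat x+\xi_1\eta_1+\xi_2\eta_2$. The bound on $\bar w$ is clear, and the bound on $\bar x-\hat x$ follows from (\ref{eq:star}).

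On a given window one of the two responses, say $\eta_1$, has $\int_{W_k}\|\eta_1\|\ge c\rho G(k)$. For fixed $\xi_2$, the triangle inequality shows that the values of $\xi_1$ with
\[
\int_{W_k}\|\bar x\|<\frac1{2Z}\int_{W_k}\|\eta_1\|
\]
form a set of diameter at most $1/Z$. This event has probability at most $1/(2Z)$. There are $Z$ windows, so we can fix $(\xi_1,\xi_2)$ with $\int_{W_k}\|\bar x\|\gtrsim\rho G(k)$ for every $k$.

Now let $t\in W_k$. Then $\rho G(k')\lesssim\ell(t)$, trivially so when $k=0$. Also
\[
G(t)\le e^{2\lambda}\Big(G(k')+\int_{k'}^t\|\hat x\|\Big)\le e^{2\lambda}\big(G(k')+\ell(t)+\sqrt\rho\,G(t)\big).
\]
Absorbing the last term into the left side gives (\ref{eq:ell}).
\end{proof}

The functions $\bar x$ and $\ell$ are now fixed. The second lemma adds a much smaller random perturbation, which spreads the state in all directions.

\begin{lem}\label{le:fine}
Let $d\ge1$ and $\|y(0)\|=1$. There is a random $\Delta\in\cU_\rho$ whose trajectory has the following properties.

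(i) For every realization $\|x\|\le\beta$, where $\beta$ is a nonrandom continuous function with $\int_{k'}^t\beta\le2\ell(t)$ for $t\in W_k$.

(ii) Call $t\in(0,Z]$ \emph{exposed} if $t>1$, or if $\|y(t)\|\le1/2$ for some realization. If $t$ is exposed, then $\ell(t)\gtrsim\rho e^{\lambda t}$, and for every index set $\mathcal I$ and every $r>0$,
\begin{equation}\label{eq:ball}
\Pr\{|x_i(t)|\le r\text{ for all }i\in\mathcal I\}\ \lesssim\ \prod_{i\in\mathcal I}\frac{r}{\max(r,\ \rho\ell(t),\ \rho e^{\lambda_it})} .
\end{equation}
\end{lem}
\begin{proof}
Let $\gamma=L^{-C_1}$, and put $\alpha=(\|\bar x\|-\gamma\rho G)^+$ and $\beta=\|\bar x\|+\gamma\rho G$. Let $\zeta_0,\dots,\zeta_{Z-1}$ be independent and uniform on $[-1,1]^n$. Let $x$ solve $\dot x=Ax+Bu+w$ with
\[
w(t)=\bar w(t)+\gamma^2\rho\,\alpha(t)\,e^{A(t-k)}\zeta_k\qquad(t\in W_k).
\]
Since $\alpha\le\|\hat x\|+G$, (\ref{eq:star}) gives $\|x-\bar x\|\lesssim\gamma^2\rho G$, with a constant independent of $C_1$. Using this and (\ref{eq:ell}), fix $C_1$ so large that
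\[
\|x-\bar x\|\le\gamma\rho G\le\ell/4 .
\]
Then $\max(\alpha,\hat\alpha)\le\|x\|\le\beta$. Hence $\|w\|\le\rho\hat\alpha/2+C\gamma^2\rho\alpha\le\rho\|x\|$, so (\ref{eq:w}) holds. Since $G$ is nondecreasing and $t-k'\le2$, we obtain (i) and also
\begin{equation}\label{eq:alpha}
\int_{k'}^t\alpha\ge\ell(t)/2 .
\end{equation}

Let $t\in W_k$ be exposed, and put $t'=\min(t,1)$. Note that $\|\dot y\|\le C\|x\|$. If $t\le1$, some realization has $1/2\le\int_0^t\|\dot y\|$. If $t>1$, every realization has $1\le\int_0^1(\|y\|+\|\dot y\|)$. In both cases (i) gives $\ell(t')\ge c$. Since $\ell(t')\le2G(t')$, it follows that $G(t)\ge ce^{\lambda t}$. By (\ref{eq:ell}), $\ell(t)\gtrsim\rho e^{\lambda t}$.

Variation of constants gives
\[
x(t)=\bar x(t)+\gamma^2\rho\sum_{l=0}^k\mu_l\,e^{A(t-l)}\zeta_l,\qquad \mu_l=\int_l^{\min(t,l+1)}\alpha .
\]
The weights $\mu_l$ are not random. By (\ref{eq:alpha}), $\mu_0\ge\ell(t')/2\ge c$, and $\mu_{l^*}\ge\ell(t)/4$ for some $l^*\in\{k',k\}$. Condition on all $\zeta_l$ with $l\notin\{0,l^*\}$. Then $x(t)=x^0+\Psi\zeta$, where $\Psi$ is linear and $\zeta$ is uniform on a centred cube $Q$ of dimension at most $2n$.

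Choose $\zeta_0$ along $e^{-At}v_i$, or $\zeta_{l^*}$ along $e^{-A(t-l^*)}v_i$. By (\ref{eq:exp}) and $t-l^*\le2$, the set $\Psi Q$ contains $\pm a_iv_i$ with
\[
a_i\gtrsim\max(\rho\ell(t),\rho e^{\lambda_it}).
\]
By convexity it contains the box with half-sides $a_i/n$. This box contains at least $\prod_{i\in\mathcal I}\max(1,a_i/(3nr))$ points of the lattice generated by the vectors $3rv_i$, $i\in\mathcal I$. Choose a preimage in $Q$ of each such point. The event in (\ref{eq:ball}) is a subset of $Q$, and its translates by these preimages are pairwise disjoint subsets of $2Q$. Its probability is therefore at most $4^n$ divided by the number of points. This proves (\ref{eq:ball}).
\end{proof}

A controller might mix short intervals of strong contraction with long intervals of growth. Convexity shows that this does not help.

\begin{lem}\label{le:convex}
Let $d\ge2$. There is $\kappa>0$, depending only on $(A,B)$, with the following property. Let $t\ge0$, $a\ge0$ and $\varphi=\kappa(t-(L+\sigma)/h_e)$. Then at least one of the following inequalities fails:
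\begin{equation}\label{eq:slack}
\lambda t-L-\varphi\le L+a+\sigma,\qquad j\sum_{i:\,\nu_i\ge j}\max(\lambda_it-L-\varphi,\,a)\le L+a+\sigma\quad(j=1,\dots,q).
\end{equation}
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}: impossibility]
Let $d\ge2$ and $\|y(0)\|=1$, and take the random trajectory of Lemma \ref{le:fine}. Put $\tau=(L+\sigma)/h_e$ and $r_k=e^{\kappa(k-\tau)}$. Say that a \emph{capture} occurs at $t\in W_k$ if $\|y(t)\|\le r_k$. Since $r_0\le1/2$, captures occur only at exposed times. We show that some realization has no capture.

\emph{Step 1: partition of a window.} Fix $k$ and write $r=r_k$. For an integer $p\ge0$, put $\Theta=2^p$ and $\Lambda=\Theta/\rho$. Since $\ell$ is nondecreasing on $W_k$, the sets
\[
E_p=\{t\in W_k:\ \Theta\le\max(1,\rho\ell(t)/r)<2\Theta\}
\]
are intervals that partition $W_k$. Lemma \ref{le:fine}(i) gives $\int_{E_p}\beta\le4r\Lambda$. Fix $j\in\{1,\dots,q\}$ and let $N_j=\lceil\max(\Lambda^{1/j},\Theta)\rceil$. Cut $E_p$ into at most $2N_j$ nonrandom intervals $I$, each satisfying
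\[
|I|\le1/N_j,\qquad \int_I\beta\le4r\Lambda/N_j .
\]

\emph{Step 2: capture in one interval.} Suppose that a capture occurs in $I$. Let $Y_l$ be the supremum over $I$ of $\max\{|x_i|:\nu_i\ge l\}$. By (\ref{eq:w}) and (\ref{eq:pattern}),
\[
Y_1\le r+C\int_I\beta,\qquad Y_l\le r+C|I|\,Y_{l-1}+\rho\int_I\beta\quad(2\le l\le q).
\]
Therefore
\[
Y_j\le Cr+C(|I|^{j-1}+\rho)\int_I\beta\le Cr\Big(1+\frac{\Lambda}{N_j^{\,j}}+\frac{\Theta}{N_j}\Big)\le Cr .
\]
In each $I$ that contains exposed times, fix one such time $t_I$. A capture anywhere in $I$ forces $|x_i(t_I)|\le Cr$ whenever $\nu_i\ge j$. Applying (\ref{eq:ball}) at $t_I$ and summing over $I$ gives, for every $j$,
\begin{equation}\label{eq:capture}
\Pr\{\text{capture in }E_p\}\lesssim\frac{\max(\Lambda^{1/j},\Theta)}{\Omega_j},\qquad \Omega_j=\prod_{i:\,\nu_i\ge j}\max\Big(\frac{\rho e^{\lambda_ik}}{r},\ \Theta\Big).
\end{equation}

\emph{Step 3: choice of $j$.} First consider the $p$ with $\Theta^d\ge e^{\sigma/2}\Lambda$. For $j=1$, the right side of (\ref{eq:capture}) is at most $\Lambda/\Theta^d=2^{-(d-1)p}/\rho$. Because $d\ge2$, these terms form a geometric series with sum at most $2e^{-\sigma/2}$.

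Only $O(L)$ values of $p$ remain, and they satisfy $\Theta^d<e^{\sigma/2}\Lambda$. We may assume that $E_p$ contains an exposed time $t$. Then $\rho e^{\lambda k}\lesssim\ell(t)\le2r\Lambda$. For large $C_*$, this shows that the first inequality in (\ref{eq:slack}) holds at time $k$ with $\varphi=\ln r$ and $a=\ln\Theta$. By Lemma \ref{le:convex}, some $j$ has $\Omega_j^{\,j}>e^\sigma\Lambda$. Since $j\le q\le d$, we also have $\max(\Lambda,\Theta^j)\le e^{\sigma/2}\Lambda$. For this $j$, the right side of (\ref{eq:capture}) is at most $e^{-\sigma/(2n)}$.

\emph{Step 4: conclusion.} Sum over $p$ and over the $Z$ windows. The probability of any capture is at most $L^Ce^{-\sigma/(2n)}$, which is less than one for large $C_*$. By homogeneity, for every profile and every initial state with $y(0)\ne0$, some $\Delta\in\cU_\rho$ gives
\[
\|y(t)\|\ge e^{\kappa(t-\tau-1)}\|y(0)\|\qquad\text{for all }t\in[0,Z].
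\]
Apply this at each restart time to the profile then in force. Lemma \ref{le:restart} with $V=\|y\|$ yields $\tau_{avg}\le\tau+O(1)=L/h_e+O(\ln L)$.
\end{proof}

\begin{remark}
If $n-m\ge2$, monotonicity in $\rho$ shows that $T_e(\cU_\rho)$ is finite for every $\rho>0$. The upper bound applies in particular to the static and dynamic rules of \cite{tkp}. Together with Theorem \ref{th:matched}, it shows that the optimum over zero-order-hold controllers also has order $L$, even with an additional matched uncertainty of fixed size.
\end{remark}

\section{Self-triggered control and transmission delay}\label{se:self}
Algorithm \ref{alg} needs the sensor to choose the transmission instant and the actuator to react at once. This section removes each of these abilities in turn.

\begin{thrm}\label{th:self}
If $n-m\ge1$, then, as $\rho\to0$,
\[
T_s(\cU_\rho)=\frac{L}{h_s}+O(\ln L).
\]
This is attained by periodic sampling with a profile that is linear in the sample. If $n-m\ge2$, then
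\[
\lim_{\rho\to0}\frac{T_e(\cU_\rho)}{T_s(\cU_\rho)}=\frac{h_s}{h_e}\in(1,2].
\]
\end{thrm}
\begin{proof}
Apply the reset input with $H=1/\rho$ and period $\tau=(L-\sigma)/h_s$. Then $\rho e^{\lambda_i\tau}\le e^{-\sigma}$ for $i\le d$, and $\rho^2e^{\lambda\tau}\le e^{-2\sigma}$. By (\ref{eq:reset}), $\|x(t_{k+1})\|_H\lesssim e^{-\sigma}\|x(t_k)\|_H$. For large $C_*$ this gives exponential stability.

Conversely, for a self-triggered controller the length $t=s_{l+1}-s_l$ is known at $s_l$. Shift $s_l$ to zero, normalize $\|y(0)\|=1$ and use Lemma \ref{le:fine}. If $t$ is not exposed, then $t\le1$ and $\|y(t)\|>1/2$. If $t$ is exposed, apply (\ref{eq:ball}) to a single index $i\le d$ with the largest $\lambda_i$. In both cases some realization has
\[
\|y(t)\|\gtrsim\max(\rho e^{\lambda_it},\rho^2e^{\lambda t})\ge e^{\kappa(t-L/h_s)},
\]
where $\kappa=\lambda_i$ if $h_s=\lambda_i$, and $\kappa=\lambda$ otherwise. Lemma \ref{le:restart} gives $\tau_{avg}\le L/h_s+O(\ln L)$.

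Now let $d\ge2$. The case $j=1$ of (\ref{eq:lp}) gives $(\lambda_i-h)+b\le h+b$ for every $i\le d$. Thus $h_e\ge\lambda_i/2$. Since also $h_e\ge\lambda/3$, we get $h_s\le2h_e$. Finally, $(h,b)=(h_s-\epsilon,2\epsilon)$ satisfies (\ref{eq:lp}) for small $\epsilon>0$. Hence $h_e<h_s$.
\end{proof}

\begin{thrm}\label{th:delay}
Fix a delay $D>0$. For all $n$ and $m$, as $\rho\to0$,
\[
T_D(\cM_\rho)=\frac L\lambda+O(\ln L),\qquad T_D(\cU_\rho)=\frac L\lambda+O(\ln L).
\]
Both are attained by periodic sampling.
\end{thrm}
\begin{proof}
Since $\cM_\rho\subset\cU_\rho$, it suffices to prove achievability for $\cU_\rho$ and impossibility for $\cM_\rho$. Rescale time so that $D=2$. This multiplies $A$, $B$ and $\rho$ by a constant and preserves the claim.

Take the period $\tau=(L-\sigma)/\lambda$ and compensate for the delay by prediction, as in \cite{montestruque}. Let $u_k$ be the minimum-energy input that steers the nominal system from $e^{2A}x(t_k)$ to zero on $[t_k+2,t_k+3]$, extended by zero. The applied input then vanishes on $[t_k,t_k+2)$. The error estimate (\ref{eq:err}) of the Appendix gives
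\[
\|x(t_{k+1})\|\lesssim\rho e^{\lambda\tau}\|x(t_k)\|=e^{-\sigma}\|x(t_k)\|,
\]
and exponential stability follows.

Conversely, fix a stabilizing controller. For a time $s$, let $u^s$ be the input on $[s,\infty)$ that would be applied if no event occurred after $s$. Let $\hat x^s$ be its nominal trajectory from $x(s)$, and put
\[
V(s)=\int_s^{s+2}\|\hat x^s\| .
\]
By Gronwall's inequality, for small $\rho$ every solution of (\ref{eq:w}) from $x(s)$ with input $u^s$ satisfies
\begin{equation}\label{eq:V}
V(s)/2\le\int_s^{s+2}\|x\|\le2V(s).
\end{equation}
The actual input equals $u^s$ on $[s,s+2)$. Hence $V$ is bounded along closed-loop trajectories. Also $V(0)>0$ if $x(0)\ne0$.

Shift a restart time $s_l$ to zero, and use the matched uncertainty of Lemma \ref{le:coarse} for the input $u^0$. Let $t\le Z-2$ be the next restart time. Because of the delay, $u^t=u^0$ on $[t,t+2)$. Thus (\ref{eq:V}) applies to $\bar x$ on this interval, and (\ref{eq:ell}) gives
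\[
2V(t)\ge\int_t^{t+2}\|\bar x\|\ge\ell(t+2)\gtrsim\rho G(t+2)\ge\rho e^{\lambda t}V(0).
\]
Lemma \ref{le:restart} with $\kappa=\lambda$ yields $\tau_{avg}\le L/\lambda+O(\ln L)$.
\end{proof}

\section{Examples and comparisons}\label{se:ex}
\subsection{Example 1}
For a single-input system, $\nu_i=n-i$ and $\lambda_1\ge\dots\ge\lambda_n$. Indeed, if $\cF_\mu$ has dimension $k<n$, the quotient system is controllable, so $\cB_{n-k-1}$ is a complement of $\cF_\mu$. In particular $h_s=\lambda$ when $n\ge2$.

The second-order nominal plant used in \cite{tkp} has $d=1$ and $\lambda=1$. For small unmatched uncertainty it has $T_e=\infty$, whereas $T_s=L+O(\ln L)$.

The linearized frictionless inverted pendulum on a cart has $n=4$, $m=1$ and eigenvalues $\lambda,0,0,-\lambda$. The cases $j=3$ and $j=2$ of (\ref{eq:lp}) imply
\[
3(\lambda-h)\le h+b,\qquad 2(\lambda-h+b)\le h+b .
\]
Adding them gives $h\ge5\lambda/7$, and $(h,b)=(5\lambda/7,\lambda/7)$ is feasible. Hence $h_e=5\lambda/7$. As $\rho\to0$, optimal event-triggering saves exactly two sevenths of the transmissions of optimal periodic control.

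\subsection{Example 2}
Suppose that $[B,\ AB]$ has rank $n$ and $d\ge2$, so that $q=1$. Order the basis so that $\lambda_1\ge\dots\ge\lambda_d$, and suppose that $\lambda_1=\lambda$. Then (\ref{eq:lp}) implies $\sum_{i<d}(\lambda_i-h)^+\le h$. Conversely, this inequality implies (\ref{eq:lp}) with $b=(\lambda_d-h)^+$. Therefore
\[
h_e=\max_{1\le k\le d-1}\frac{\lambda_1+\dots+\lambda_k}{k+1},\qquad h_s=\lambda .
\]
For the pair with $d\times d$ blocks
\[
A=\begin{bmatrix}\lambda I&I\\0&\lambda I\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},
\]
this gives $h_s/h_e=d/(d-1)$. Both ends of the interval $(1,2]$ in Theorem \ref{th:self} are thus sharp. Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Optimal average inter-event time for small $\rho$, up to $O(\ln L)$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Setting & Event-triggered & Self-triggered\\ \hline
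Matched, no delay & $\infty$ & $\infty$\\ \hline
Unmatched, $n-m=1$, no delay & $\infty$ & $L/h_s$\\ \hline
Unmatched, $n-m\ge2$, no delay & $L/h_e$ & $L/h_s$\\ \hline
Matched or unmatched, fixed delay & $L/\lambda$ & $L/\lambda$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{se:con}
For every controllable, exponentially unstable linear system, this paper has found the leading-order communication cost of small norm-bounded time-varying uncertainty. Without delay, matched uncertainty imposes no positive event rate, and neither does small unmatched uncertainty when only one direction is unactuated. With two or more unactuated directions the least event rate is asymptotic to $h_e/\ln(1/\rho)$, and event-triggering improves on periodic control by a factor in $(1,2]$. A fixed delay cancels this advantage to leading order.

These are limits on what is possible. The optimal sweep uses large and fast inputs, and its transient bounds depend on $\rho$. The impossibility proofs use rapidly varying uncertainty and do not cover constant parameters. The exact constant under a zero-order hold, and the effects of input bounds and noise, are not determined here.

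\appendices
\section{}
\begin{proof}[Proof of Lemma \ref{le:restart}]
Construct $\Delta$ successively on the intervals $[s_l,s_{l+1}]$. By causality, later choices do not alter earlier events. The restart times cannot accumulate, since extending $\Delta$ by zero would then produce infinitely many events in bounded time. Hence $s_l\to\infty$.

Now $V(s_l)\ge e^{\kappa(s_l-l\tau')}V(0)$ and $V$ is bounded, so $s_l-l\tau'$ is bounded above. Every restart is an event or ends an interval of length $Z-2$, so $l\le N(s_l)+s_l/(Z-2)$. It follows that
\[
\limsup_{l\to\infty}\frac{s_l}{N(s_l)}\le\frac{\tau'}{1-\tau'/(Z-2)}=\tau'+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:reset}]
Write $x(0)=\sum_{i\le d}x_i(0)v_i+B\bar u$, and let $\chi(t)=(1-Ht)^+$. Use the input $u=\dot\chi\bar u+\tilde u$, and let $\hat x$ be its nominal trajectory. Then $\tilde x=\hat x-\chi B\bar u$ satisfies
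\[
\dot{\tilde x}=A\tilde x+B\tilde u+\chi AB\bar u,\qquad \|\tilde x(0)\|\le\theta,\qquad \int_0^1\|\chi B\bar u\|\le\theta .
\]
Let $\tilde u$ be the minimum-energy input on $[0,1]$ that gives $\tilde x(1)=0$, extended by zero. Both $\tilde u$ and $\tilde x$ are bounded by $C\theta$. Hence $\hat x=0$ after time $1$, and $\int_0^1\|\hat x\|\le C\theta$.

For any input, the error $\eta=x-\hat x$ satisfies $\dot\eta=A\eta+w$, with $\eta(0)=0$ and $\|w\|\le\rho(\|\hat x\|+\|\eta\|)$. By (\ref{eq:exp}), the number $X=\sup_{[0,Z]}e^{-\lambda t}\|\eta(t)\|$ satisfies $X\lesssim\rho\int_0^Z\|\hat x\|+\rho X$. Absorbing the last term gives
\begin{equation}\label{eq:err}
\|\eta(t)\|\lesssim\rho e^{\lambda t}\int_0^Z\|\hat x\|\qquad(0\le t\le Z).
\end{equation}
For the reset input and $1\le t\le Z$, a second use of (\ref{eq:exp}) gives
\[
|x_i(t)|=|\eta_i(t)|\lesssim\rho\int_0^te^{\lambda_i(t-s)}\big(\|\hat x(s)\|+\rho e^{\lambda s}\theta\big)\,ds\lesssim(\rho e^{\lambda_it}+\rho^2e^{\lambda t})\,\theta .
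\]
Finally, for $\rho\le1$ and all $t\ge0$, Gronwall's inequality gives $\|\eta(t)\|\le e^{(\|A\|+1)t}\int_0^1\|\hat x\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:convex}]
Let $\mathcal P$ be the set of $(t,\varphi,a)\in\mathbb R^2\times[0,\infty)$ that satisfy (\ref{eq:slack}) with $L$ replaced by $1$ and $\sigma$ by $0$. It is a convex polyhedron, and increasing $\varphi$ preserves membership. The case $j=1$ gives $a\le1$ on $\mathcal P$, and so $\varphi\ge\lambda t-3$. Hence
\[
f(t)=\min\{\varphi:\ (t,\varphi,a)\in\mathcal P\text{ for some }a\}
\]
is a finite convex function on $\mathbb R$. Since $(0,-1,0)\in\mathcal P$, we have $f(0)\le-1$.

For $t>0$, the point $(t,0,a)$ lies in $\mathcal P$ exactly when $(h,b)=(1/t,a/t)$ satisfies (\ref{eq:lp}). So $f(t)\le0$ exactly when $t\le1/h_e$, and by continuity $f(1/h_e)=0$. Let $\kappa$ be a subgradient of $f$ at $1/h_e$. Then
\[
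f(t)\ge\kappa(t-1/h_e)\qquad\text{for all }t,
\]
and $t=0$ shows that $\kappa\ge h_e>0$.

If all the inequalities (\ref{eq:slack}) held, the point $(t,\varphi-\sigma,a)/(L+\sigma)$ would lie in $\mathcal P$. This would give $\varphi-\sigma\ge\kappa(t-(L+\sigma)/h_e)=\varphi$, contradicting $\sigma>0$.
\end{proof}

\end{document}
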